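# A Taxonomy of Minimally Rich Domains by Concentration of Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A domain of strict preferences over finitely many alternatives is minimally rich if every alternative is the peak of some preference. We classify all such domains by how widely strategy-proof, unanimous social choice functions (henceforth, strategy-proof rules) can spread power. We first show that on these domains a strategy-proof rule is determined by its values at profiles with at most two distinct preferences. We then attach to each domain a concentration index, which measures the Shapley–Shubik power that must be conceded to a coalition of bounded size. The index is a computable rational number, every rational number in $[0,1]$ occurs, and the index is attained asymptotically by rules with one president and an anonymous assembly. It is zero exactly when anonymous strategy-proof rules exist for infinitely many electorate sizes. For tops-only rules, the semi-single-peaked and semi-hybrid unidimensional domains of Chatterji and Zeng (2023) lie at the two ends of this scale. Finally, a minimally rich domain forces strategy-proof rules to be tops-only if and only if it does so for three voters. Two voters do not suffice.

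## 1 Introduction

The Gibbard–Satterthwaite Theorem (Gibbard, 1973; Satterthwaite, 1975) says that, with unrestricted preferences over three or more alternatives, a strategy-proof rule gives all power to one voter. Restricting preferences may remove the dictator and achieve little else, since many non-dictatorial rules differ from a dictatorship at only a few profiles. A designer needs to know how far from dictatorship a given domain allows her to go.

Chatterji and Zeng (2023) answer this question for tops-only rules on *unidimensional* domains, which satisfy path-connectedness, diversity and leaf symmetry. A non-dictatorial domain of this kind is either semi-single-peaked, and then admits anonymous strategy-proof rules, or semi-hybrid, and then every tops-only and strategy-proof rule has a dictator on a "free zone". Their method is to read the classification off two-voter rules. They identify two gaps in the wider literature: there is no classification of all non-dictatorial domains by their design opportunities, and little is known about when strategy-proof rules can use information below the peaks.

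This paper addresses both gaps. We drop all three domain conditions and the tops-only property, and keep only minimal richness. Two-voter rules turn out to carry complete information in this generality. The alternative between anonymity and local dictatorship, however, is replaced by a scale with infinitely many levels.

### 1.1 Power and presidential rules

Suppose that society is split into two factions, with preferences $Q$ and $R$, and that the first faction seeks an outcome at least as good for it as $a$. We call this a *contest*. A strategy-proof rule determines which coalitions win each contest. The *power* of a coalition is its largest Shapley–Shubik index in a contest, when it votes as one bloc.

Under an anonymous rule with a large electorate, a coalition of fixed size has almost no power. A dictator on a free zone has power one. The *concentration index* of a domain is the power that some coalition of bounded size retains, whichever strategy-proof rule and whichever number of voters the designer chooses.

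The canonical rules of the classification are *presidential rules*. They have one distinguished voter and treat all other voters symmetrically. One might expect elaborate hierarchies of voters to spread power better on some domains. We show that, as measured by the index, they never do.

### 1.2 An outline of the results

All domains in this outline are minimally rich.

Theorem 1 shows that two strategy-proof social choice functions coincide if they agree whenever there are at most two factions. A strategy-proof rule is therefore described by its winning coalitions in finitely many contests.

Theorem 2 is the classification. The concentration index equals the least limiting power of a president. It is rational and computable, and it takes every rational value in $[0,1]$. It vanishes exactly when anonymous strategy-proof rules exist for infinitely many electorate sizes. Corollary 1 states the resulting dichotomy: either such rules exist for all sizes coprime to a fixed integer, or every strategy-proof rule has a voter whose power is bounded away from zero.

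Theorem 3 shows that three voters decide whether a domain is a tops-only domain, and that two do not. Proposition 1 refines the class of index zero by the electorate sizes for which anonymity is possible.

Section 2 sets out the model and Section 3 defines the index. Section 4 states the results, and Section 5 discusses the literature. Proofs are in the Appendix.

## 2 Preliminaries

Let $A$ be a finite set of at least two alternatives. A preference $Q$ is a linear order on $A$, with strict part $\succ_Q$, weak part $\succeq_Q$ and peak $r_1(Q)$. We write $Q=(a\,b\cdots)$ if $a$ is first and $b$ is second. A **domain** $\mathbb D$ is a set of preferences. It is **minimally rich** if each alternative is the peak of some member of $\mathbb D$. An electorate $N$ is a finite nonempty set, and $[n]=\{1,\dots,n\}$.

### 2.1 Social choice functions

A **social choice function** (SCF) is a map $f:\mathbb D^N\to A$. It is a **rule** if it chooses $a$ whenever all voters have peak $a$. It is **strategy-proof** if $f(P)\succeq_{P_i}f(Q,P_{-i})$ for all $P\in\mathbb D^N$, $i\in N$ and $Q\in\mathbb D$. It is **anonymous** if it is invariant under permutations of $N$, and **tops-only** if it depends only on the voters' peaks. A **tops-only domain** is one on which every strategy-proof rule is tops-only.

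For a map $\pi:N\to M$, not necessarily onto, the **merger** $f^\pi:\mathbb D^M\to A$ is
$$f^\pi(P)=f\big((P_{\pi(i)})_{i\in N}\big).$$
For $S\subseteq N$, the **two-voter reduction** $f_S(Q,R)$ is the outcome when $S$ reports $Q$ and $N\setminus S$ reports $R$.

Under a strategy-proof SCF, changing one voter's report to $Q$ weakly improves the outcome according to $Q$. Applying this one voter at a time gives the following standard fact.

**Fact 1.** *Let $f$ be strategy-proof.*

*(i) Every merger of $f$ is strategy-proof.*

*(ii) If $S\subseteq T$, then $f_T(Q,R)\succeq_Q f_S(Q,R)$.*

*(iii) If $f(P)=a$, the outcome remains $a$ when voters switch to preferences with peak $a$.*

Mergers also preserve unanimity and the tops-only property.

### 2.2 Committees

A family $W$ of subsets of a finite set $N$ is **monotone** if it is closed under supersets. It is a **committee** if also $N\in W$ and $\emptyset\notin W$. Members of $W$ *win* and other sets *lose*. Let $\mu_W(p)$ be the probability that a random set wins when it contains each voter independently with probability $p$.

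For $J\subseteq N$, define two monotone families on $N\setminus J$:
$$W^{J+}=\{S\subseteq N\setminus J: S\cup J\in W\},\qquad W^{J-}=\{S\subseteq N\setminus J:S\in W\}.$$
The **power** of $J$ in $W$ is
$$\operatorname{pow}_W(J)=\int_0^1\big(\mu_{W^{J+}}(p)-\mu_{W^{J-}}(p)\big)\,dp .$$
This is the integral form (Owen, 1972) of the index of Shapley and Shubik (1954). If $J$ is treated as one player and the players arrive in uniformly random order, it is the probability that $J$ turns a losing set into a winning one. Power is weakly increasing in $J$. In a committee, the powers of the individual voters sum to one.

## 3 The Concentration Index and Presidential Rules

### 3.1 Contests and the index

A **contest** is a triple $\kappa=(Q,R,a)$ with $Q,R\in\mathbb D$ and $a\succ_Q r_1(R)$. For a strategy-proof rule $f$, let
$$W_\kappa(f)=\{S\subseteq N: f_S(Q,R)\succeq_Q a\}.$$
By unanimity and Fact 1, this is a committee. Since $f_S(Q,R)\succeq_Q r_1(R)$ always holds, the committees of $f$ determine all its two-voter reductions. The power of $J$ under $f$ is
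$$\operatorname{pow}_f(J)=\max_\kappa\operatorname{pow}_{W_\kappa(f)}(J).$$

**Definition 1.** The **concentration index** of a minimally rich domain $\mathbb D$ is
$$\rho(\mathbb D)=\lim_{K\to\infty}\ \inf_f\ \max_{|J|\le K}\operatorname{pow}_f(J),$$
where $f$ ranges over the strategy-proof rules on $\mathbb D$ with any number of voters. Restricting $f$ to tops-only rules defines $\rho^{\rm top}(\mathbb D)$.

The expression is weakly increasing in $K$, so the limit exists in $[0,1]$. Thus, for each $\varepsilon>0$, there is a $K$ such that every strategy-proof rule gives power at least $\rho(\mathbb D)-\varepsilon$ to some coalition of at most $K$ voters. The index is the largest number with this property.

### 3.2 Presidential rules

**Definition 2.** A rule with electorate $\{0\}\cup[n]$ is a **presidential rule of size $n$** if it is invariant under permutations of $[n]$. Voter $0$ is the **president** and $[n]$ is the **assembly**. Let $\sigma_n(\mathbb D)$ be the least power of the president among the strategy-proof presidential rules of size $n$.

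The president's dictatorship is such a rule, so $\sigma_n(\mathbb D)$ is well defined. An anonymous strategy-proof rule with $n+1$ voters is another, and it gives the president power $1/(n+1)$.

Each committee of a strategy-proof presidential rule is described by two quotas. Let $q^+$ be the least number of assembly members who win together with the president. Let $q^-$ be the least number who win without him, with $q^-=n+1$ if the whole assembly loses. His power in this committee is
$$\frac{q^--q^+}{n+1}.\tag{1}$$

## 4 Results

### 4.1 Two-voter reductions determine the rule

**Theorem 1.** *Let $\mathbb D$ be minimally rich, and let $f,g:\mathbb D^N\to A$ be strategy-proof SCFs. If $f$ and $g$ agree at every profile containing at most two distinct preferences, then $f=g$.*

The proof is in Appendix A. It does not use unanimity.

Consequently, a strategy-proof rule on a minimally rich domain is determined by its committees. It is also invariant under every permutation of the voters that preserves them.

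**Remark 1.** An anonymous strategy-proof rule on a minimally rich domain is thus specified by one quota for each contest. The number of parameters does not depend on the number of voters. This extends a basic feature of the phantom voter rules of Moulin (1980) to all minimally rich domains, including rules that are not tops-only.

**Example 1.** Minimal richness cannot be dropped. Let $A=\{a_1,a_2,a_3,b,c\}$, and let $\mathbb D$ consist of three preferences $(a_k\,b\,c\cdots)$, $k=1,2,3$. With three voters, let $f$ choose the majority peak if there is one, and $b$ otherwise. Define $g$ in the same way with $c$ in place of $b$.

Both rules are strategy-proof. A voter in a majority gets her peak, and a voter facing two identical reports has no influence. When all peaks differ, a deviation yields another voter's peak, which is worse than $b$ and $c$. The two rules differ only at profiles with three distinct preferences. $\square$

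### 4.2 A classification of minimally rich domains

**Theorem 2.** *Let $\mathbb D$ be minimally rich.*

*(i) We have $\rho(\mathbb D)=\liminf_{n}\sigma_n(\mathbb D)$. Moreover, there is a positive integer $L$ such that $\sigma_n(\mathbb D)\le\rho(\mathbb D)+3/n$ for every $n$ coprime to $L$.*

*(ii) The following statements are equivalent:*

- *(a) $\rho(\mathbb D)=0$;*
- *(b) for every $\varepsilon>0$, some strategy-proof rule gives each voter power less than $\varepsilon$;*
- *(c) anonymous strategy-proof $n$-voter rules exist for infinitely many $n$;*
- *(d) such rules exist for every $n$ coprime to some positive integer.*

*(iii) The index $\rho(\mathbb D)$ is rational, and an algorithm computes it from $\mathbb D$.*

*Conversely, every rational number in $[0,1]$ is the index of some minimally rich domain. All these statements also hold for $\rho^{\rm top}$, with only tops-only rules counted throughout.*

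The proof is in Appendix B.

**Corollary 1.** *For a minimally rich domain, exactly one of the following statements holds.*

*(i) Anonymous strategy-proof $n$-voter rules exist for every $n$ coprime to some positive integer.*

*(ii) There is a $K$ such that every strategy-proof rule, with any number of voters, has a voter of power at least $1/K$, and has a coalition of at most $K$ voters that wins some contest against all the others.*

The proof is in Appendix C.

**Remark 2.** Corollary 1 of Chatterji and Zeng (2023) implies that a non-dictatorial unidimensional domain has $\rho^{\rm top}=0$ if it is semi-single-peaked, and $\rho^{\rm top}=1$ if it is semi-hybrid. The general classification adds the middle row of Table 1.

| Index | Design opportunities in large electorates |
|---|---|
| $\rho=0$ | Anonymous rules exist for all sizes coprime to a fixed integer. |
| $0<\rho<1$ | Anonymity is impossible, but some presidential rules give no bounded coalition full control of any contest. |
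| $\rho=1$ | Every rule gives a bounded coalition almost full control of some contest. |

*Table 1: Strategy-proof rules on minimally rich domains*

**Remark 3.** Intermediate values come from Condorcet cycles. In the domain of index $2/3$ built in Appendix B, one committee serves in two systems of votes. The first system requires its threshold to be a quarter of the total voting weight, and the second requires a fifth. Equal weights cannot meet both requirements in a large electorate. A president who passes this threshold alone can hold different weights in the two systems, and both requirements can then be met.

**Remark 4.** A rule is *equitable* if its symmetry group is transitive on the voters (Bartholdi et al., 2021). Each voter of an equitable strategy-proof rule has power $1/n$. Hence a minimally rich domain that admits such rules for infinitely many $n$ also admits anonymous strategy-proof rules for infinitely many $n$.

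### 4.3 Non-tops-only rules

**Theorem 3.** *A minimally rich domain is a tops-only domain if and only if every three-voter strategy-proof rule on it is tops-only. There is a minimally rich domain with seven alternatives that is not a tops-only domain, although all its two-voter strategy-proof rules are tops-only.*

The proof is in Appendix D.

**Remark 5.** Two voters suffice to test whether a minimally rich domain is dictatorial (Aswal, Chatterji and Sen, 2003). For the tops-only property, the corresponding number is exactly three. This is consistent with Theorem 1: tops-only reductions determine the rule, but the rule they determine need not be tops-only.

### 4.4 A refinement of the classification

A semi-single-peaked domain admits anonymous strategy-proof rules for every electorate size. Other domains of index zero exclude some sizes. Up to finitely many exceptions, the possible exclusions are as follows.

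**Proposition 1.** *(i) Let $\mathbb D$ be minimally rich with $\rho(\mathbb D)=0$. There is a finite set $B$ of integers greater than one such that an anonymous strategy-proof $n$-voter rule exists for every $n$ divisible by no member of $B$, and for only finitely many other $n$.*

*(ii) For every such set $B$, some minimally rich domain admits an anonymous strategy-proof $n$-voter rule exactly when no member of $B$ divides $n$.*

The proof is in Appendix E.

## 5 Literature Review and Final Remarks

### 5.1 A review of the literature

One line of work describes the strategy-proof rules on a given domain by winning coalitions. It includes Moulin (1980), Barberà, Sonnenschein and Zhou (1991), and Nehring and Puppe (2007). In those settings the rules are tops-only, and determination by two-faction profiles follows from an explicit formula. Theorem 1 obtains determination from minimal richness alone. It differs from the ramification theorem of Aswal, Chatterji and Sen (2003) in that it identifies each rule, whereas theirs transfers one property of the domain from two voters to many.

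A second line asks which domains admit attractive rules; see Barberà (2011). Chatterji, Sanver and Sen (2013) and Chatterji and Massó (2018) derive weakenings of single-peakedness from anonymous, tops-only and strategy-proof rules, under richness assumptions. The closest classifications are those of Chatterji and Zeng (2023) and Nehring and Puppe (2010). The latter characterize the generalized single-peaked domains that admit non-dictatorial, locally non-dictatorial, anonymous and neutral rules. Brandt (2027) finds powerful coalitions of bounded size in a different model, with set-valued outcomes and weak preferences. On tops-only domains, Chatterji and Sen (2011) give sufficient conditions, separately for two voters and for $n$ voters.

The proof of Theorem 2 borrows from the analysis of Boolean functions. It uses the theorem of Kalai (2004) that small Shapley–Shubik indices force a sharp threshold. Brakensiek, Guruswami and Sandeep (2023) combine that theorem with a random merger of variables to extract a threshold function from one monotone Boolean function, and Lemma 3 adapts their argument. The greedy selection of influential voters in Lemma 2 is a standard device (Kahn, Kalai and Linial, 1988). Theorem 1 is what lets us apply these tools to strategy-proof rules. Finally, the balanced triples of Appendix B correspond to the "1-in-3 versus not-all-equal" problem discussed by Brakensiek, Guruswami and Sandeep, and strategy-proofness on cyclic domains appears in Barbie, Puppe and Tasnádi (2006).

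### 5.2 Final remarks

The classification here is by design opportunities. It does not describe each class by a geometric restriction such as semi-single-peakedness, and the class of index one contains both dictatorial and non-dictatorial domains. The algorithm in Theorem 2 is not claimed to be efficient, and we give no explicit bounds on $K$ or $L$. It would be useful to know which domains arising in applications have an index strictly between zero and one.

# Appendix

## A Proof of Theorem 1

Call $P$ a *disagreement profile* if $f(P)\ne g(P)$. Suppose that one exists, and choose one with the least number $k$ of distinct preferences. Then $k\ge3$. Merge the voters who report the same preference at this profile. By Fact 1, we may now assume that $N=[k]$, that a disagreement profile exists, and that
$$f\text{ and }g\text{ agree whenever two voters report the same preference.}\tag{2}$$
For each $a\in A$, fix $Q^a\in\mathbb D$ with peak $a$.

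**Claim.** *Let $P$ be a disagreement profile and $i$ a voter. Let $a$ be the better of $f(P)$ and $g(P)$ according to $P_i$. Let $h\in\{f,g\}$ be the SCF choosing $a$, and let $h'$ be the other. Put $P'=(Q^a,P_{-i})$ and $b=h'(P')$. Then*

*(i) $h(P')=a$ and $b\ne a$;*

*(ii) $b\succ_{P_j}a$ for every $j\neq i$.*

Fact 1 gives $h(P')=a$. If $b=a$, voter $i$ manipulates $h'$ at $P$. This proves (i), for every disagreement profile and every voter.

Suppose that some $j\ne i$ prefers $a$ to $b$. Apply (i) to the disagreement profile $P'$ and voter $j$. The result is a disagreement profile at which both $i$ and $j$ report $Q^a$, contradicting (2). This proves the Claim.

Start from a disagreement profile and apply the Claim to voters $1,2,1,2,\dots$ in turn, each time at the profile just obtained. Let $a_t$ and $b_t$ be the alternatives of step $t$. They are the two outcomes at the profile obtained in that step. By (ii), the voter who moves next prefers $b_t$ to $a_t$, so $a_{t+1}=b_t$. Voter 3 never changes her report, and (ii) gives $a_{t+1}\succ_{P_3}a_t$ for all $t$. This is impossible because $A$ is finite. $\blacksquare$

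## B Proof of Theorem 2

Step 1 reduces arbitrary rules to presidential rules. Step 2 proves statements (i) and (ii), Step 3 proves (iii), and Step 4 constructs domains with a prescribed index.

### Step 1. Reduction to presidential rules

For a monotone family $V$, define
$$\theta(V)=\int_0^1(1-\mu_V(p))\,dp,\qquad \omega(V)=\int_0^1\mu_V(p)(1-\mu_V(p))\,dp .$$
Then $\operatorname{pow}_W(J)=\theta(W^{J-})-\theta(W^{J+})$. For a committee $V$, the function $\mu_V$ is an increasing bijection of $[0,1]$.

We use the following result of Kalai (2004), in the form stated as Theorem 3.3 by Brakensiek, Guruswami and Sandeep (2023).

**Kalai's Theorem.** *For all $\beta,\varepsilon,\gamma\in(0,1/2)$ there is $\delta>0$ with the following property. If every voter has power at most $\delta$ in a committee $V$, and $\beta\le\mu_V^{-1}(1/2)\le1-\beta$, then $\mu_V^{-1}(1-\varepsilon)-\mu_V^{-1}(\varepsilon)\le\gamma$.*

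**Lemma 1.** *For every $\eta>0$ there is $\delta>0$ such that $\omega(V)\le\eta$ for each monotone family $V$ in which every voter has power at most $\delta$.*

*Proof.* We may assume $\eta<1$. Choose $k$ with $2^{-k}\le\eta/2$. Take $\delta$ from Kalai's Theorem with $\beta=\eta/(2k)$ and $\varepsilon=\gamma=\eta/2$. If $V$ is not a committee, then $\mu_V$ is identically $0$ or $1$, and $\omega(V)=0$. Otherwise put $p_0=\mu_V^{-1}(1/2)$.

If $\beta\le p_0\le1-\beta$, then $\omega(V)\le\gamma+\varepsilon=\eta$.

If $p_0<\beta$, consider the union of $k$ independent random sets of density $p_0$. It has density at most $k\beta$ and wins with probability at least $1-2^{-k}$. Hence $\omega(V)\le k\beta+2^{-k}\le\eta$. The case $p_0>1-\beta$ is symmetric, with intersections in place of unions. $\square$

**Lemma 2.** *For every $\eta>0$ there is $K$ such that each strategy-proof rule $f$ on $\mathbb D$ has a coalition $J$ with $|J|\le K$ and $\omega(W_\kappa(f)^{J\pm})\le\eta$ for all contests $\kappa$ and both signs.*

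*Proof.* Take $\delta$ from Lemma 1 and start with $J=\emptyset$. Suppose that some $V=W_\kappa(f)^{J\pm}$ has $\omega(V)>\eta$. Then there is $i\notin J$ for which
$$I(p)=\mu_{V^{\{i\}+}}(p)-\mu_{V^{\{i\}-}}(p)\in[0,1]$$
has integral greater than $\delta$. Add $i$ to $J$.

If the sign is $+$, then $V$ is replaced by $V^{\{i\}+}$, and its winning probability rises by $(1-p)I(p)$. If the sign is $-$, then $V$ is replaced by $V^{\{i\}-}$, and its winning probability falls by $pI(p)$. Since $0\le I\le1$ and $\int I>\delta$, both changes have integral at least $\delta^2/2$.

Thus the power of $J$ rises by at least $\delta^2/2$ in one contest and falls in none. If there are $C$ contests, the process stops after at most $2C/\delta^2$ steps. $\square$

**Lemma 3.** *Let $f_t$ be strategy-proof rules and $J_t$ coalitions such that $\omega(W_\kappa(f_t)^{J_t\pm})\to0$ for all $\kappa$ and both signs. Put $\gamma=\liminf_t\operatorname{pow}_{f_t}(J_t)$. There is a positive integer $L$ such that the following hold for every $n$ coprime to $L$.*

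*(i) Some merger $g=f_t^\pi$ with $\pi^{-1}(0)=J_t$ is a presidential rule of size $n$ whose president has power at most $\gamma+3/n$.*

*(ii) If $\gamma=0$, some merger of some $f_t$ is an anonymous $n$-voter rule.*

*Proof.* Pass to a subsequence on which $\operatorname{pow}_{f_t}(J_t)\to\gamma$ and each $\theta(W_\kappa(f_t)^{J_t\pm})$ converges, say to $\theta_\kappa^\pm$. Then $0\le\theta_\kappa^--\theta^+_\kappa\le\gamma$.

Fix $\kappa$ and a sign, and write $V_t$ for the families and $\theta$ for the limit. If $\mu_{V_t}(p)\ge\varepsilon>0$, monotonicity gives $\theta(V_t)\le p+\omega(V_t)/\varepsilon$. If $\mu_{V_t}(p)\le1-\varepsilon$, it gives $\theta(V_t)\ge p-\omega(V_t)/\varepsilon$. Therefore
$$\mu_{V_t}(p)\to0\ \text{ for }p<\theta,\qquad \mu_{V_t}(p)\to1\ \text{ for }p>\theta.\tag{3}$$

Let $L$ be the product of the reduced denominators of those $\theta_\kappa^\pm$ that are rational. Fix $n$ coprime to $L$. Then $s/n\ne\theta_\kappa^\pm$ for every integer $s$ with $0<s<n$.

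Define $\pi$ at random: send $J_t$ to $0$, and send each other voter independently and uniformly to $[n]$. For $T\subseteq[n]$, the set $\pi^{-1}(T)$ contains each voter outside $J_t$ independently with probability $|T|/n$. Put $g=f_t^\pi$. By (3) and a union bound, with probability tending to one we have
$$T\cup\{0\}\in W_\kappa(g)\iff |T|/n>\theta^+_\kappa,\qquad T\in W_\kappa(g)\iff|T|/n>\theta^-_\kappa\tag{4}$$
for all $\kappa$ and all $T\subseteq[n]$ with $0<|T|<n$. Fix $t$ and $\pi$ for which (4) holds.

There is only one subset of $[n]$ of size $0$, and only one of size $n$. Hence all committees of $g$ are invariant under permutations of $[n]$. By Theorem 1, so is $g$.

In contest $\kappa$, the president can be pivotal after $s$ members only if $s\in\{0,n\}$ or $n\theta_\kappa^+<s<n\theta^-_\kappa$. There are at most $n\gamma+3$ such integers. This proves (i).

If $\gamma=0$, merge the president with voter 1. By (4), a nonempty proper subset $T$ of $[n]$ then wins $\kappa$ exactly when $|T|/n>\theta_\kappa^+=\theta_\kappa^-$. By Theorem 1, the resulting rule is anonymous. $\square$

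### Step 2. Statements (i) and (ii)

Write $\rho=\rho(\mathbb D)$ and $\sigma_n=\sigma_n(\mathbb D)$. Let $K_t$ be given by Lemma 2 for $\eta=1/t$. By Definition 1, there is a strategy-proof rule $f_t$ under which each coalition of at most $K_t$ voters has power at most $\rho+1/t$. Choose $J_t$ by Lemma 2. Lemma 3 applies with $\gamma\le\rho$, so $\sigma_n\le\rho+3/n$ for all $n$ coprime to some $L$. In particular, $\liminf\sigma_n\le\rho$.

Conversely, fix $K\le n$ and a presidential rule attaining $\sigma_n$. Every coalition of at most $K$ voters lies in a bloc formed by the president and $K$ members. In a committee with quotas $q^\pm$, this bloc is pivotal after $s$ other members only if $q^+-K\le s<q^-$. By (1), its power is at most
$$\frac{(n+1)\sigma_n+K}{n-K+1}.$$
Taking the lower limit in $n$, and then letting $K\to\infty$, gives $\rho\le\liminf\sigma_n$. This proves (i).

For (ii), if (a) holds, the sequence above has $\gamma=0$, and Lemma 3 gives (d). If (b) holds, choose rules $f_t$ whose largest individual power tends to zero. By Lemma 1, Lemma 3 applies with $J_t=\emptyset$, and again gives (d). Clearly (d) implies (c). Each voter of an anonymous $n$-voter rule has power $1/n$. So (c) implies (b), and by (i) it also implies (a).

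### Step 3. Statement (iii)

Call a list $(W_\kappa)$ of families of subsets of $N$ *admissible* if it is the list of committees of a strategy-proof rule. For $\pi:N\to M$, put
$$W_\kappa^\pi=\{T\subseteq M:\pi^{-1}(T)\in W_\kappa\}.$$
Note that $W_\kappa(f^\pi)=W_\kappa(f)^\pi$. Write $\mathbb D=\{Q_1,\dots,Q_d\}$ and fix $M=[d+1]$.

**Lemma 4.** *A list $(W_\kappa)$ is admissible if and only if $(W^\pi_\kappa)$ is admissible for every $\pi:N\to M$.*

*Proof.* Necessity follows from Fact 1. For sufficiency, let $g_\pi$ be the strategy-proof rule with committees $(W_\kappa^\pi)$. For every $\varphi:M\to M$, the rules $(g_\pi)^\varphi$ and $g_{\varphi\circ\pi}$ have the same committees. By Theorem 1, they are equal.

For $P\in\mathbb D^N$, define $\pi_P:N\to M$ by $P_i=Q_{\pi_P(i)}$, and set
$$f(P)=g_{\pi_P}(Q_1,\dots,Q_d,Q_d).$$
Take any $\pi:N\to M$ and $P'\in\mathbb D^M$, and define $\varphi$ by $P'_j=Q_{\varphi(j)}$. The profile $P=(P'_{\pi(i)})_{i\in N}$ has $\pi_P=\varphi\circ\pi$. Hence
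$$f^\pi(P')=g_{\varphi\circ\pi}(Q_1,\dots,Q_d,Q_d)=g_\pi(P').$$
So $f^\pi=g_\pi$ for all $\pi$. It follows that $f$ is unanimous and has the prescribed committees.

Consider a unilateral deviation under $f$. Put the deviator alone in block $d+1$, and group the other voters by their reports. The deviation becomes a unilateral deviation under some $g_\pi$, so it is not profitable. $\square$

We also use the following theorem of Ginsburg and Spanier (1966), where $\mathbb N=\{0,1,\dots\}$. A subset of $\mathbb N^k$ defined by a first-order formula over $(\mathbb N,+,<)$ is a finite union of sets $u+\mathbb Np_1+\dots+\mathbb Np_l$ with $u,p_1,\dots,p_l\in\mathbb N^k$, and this representation is computable from the formula. We call such subsets *definable*, and call the nonzero $p_j$ *periods*.

Consider a list on $\{0\}\cup[n]$ given by quotas $(q_\kappa^+,q_\kappa^-)$. If it is admissible, its rule is presidential by Theorem 1. Suppose that $\pi$ sends $n_j$ assembly members to $j\in M$. Then $T\in W_\kappa^\pi$ exactly when $\sum_{j\in T}n_j\ge q_\kappa^\pm$, where the sign is $+$ if $\pi(0)\in T$ and $-$ otherwise.

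The finitely many admissible lists on $M$ can be enumerated. For each value of $\pi(0)$, admissibility of $(W_\kappa^\pi)$ is therefore an explicit Boolean combination of linear inequalities. Quantify over $\pi(0)$ and over all $(n_j)$ with sum $n$. By Lemma 4, the vectors $(n,(q_\kappa^\pm))$ of strategy-proof presidential rules form a definable set.

Hence the set $Y$ of the corresponding pairs $(n,z)$, with $z=\max_\kappa(q_\kappa^--q_\kappa^+)$, is definable. It is infinite. Since $z\le n+1$, every period $(p',p'')$ of $Y$ has $p'>0$. Let $r$ be the least ratio $p''/p'$ among the periods. Then $z-rn$ is bounded below on $Y$, and $z/(n+1)\to r$ along a period attaining $r$. By (1) and statement (i), $\rho=r$. This proves (iii).

Steps 1–3 also apply to tops-only rules. Steps 1 and 2 construct rules only by mergers. In Lemma 4, the last paragraph of the proof shows that $f$ is tops-only whenever every $g_\pi$ is.

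### Step 4. Every rational index occurs

In this step, parts of a partition may be empty. For $k\in\{2,3\}$, the *cyclic domain* on $\mathbb Z_k$ consists of the preferences $(t\ \ t+1\cdots t+k-1)$, one for each peak $t$. A profile is a partition $(S_t)_{t\in\mathbb Z_k}$ of the voters by their peaks. Committees $(W_t)_{t\in\mathbb Z_k}$ are **balanced** if, for every such partition, $S_t\in W_t$ holds for some $t$ and fails for some $t$.

**Lemma 5.** *(i) For balanced committees, choosing the unique $t$ with $S_t\in W_t$ and $S_{t+1}\notin W_{t+1}$ is a strategy-proof rule on the cyclic domain. When $S$ reports $t$ and the others report $t-1$, it chooses $t$ if $S\in W_t$, and $t-1$ otherwise.*

*(ii) Given a strategy-proof rule on the cyclic domain, let $W_t$ consist of the sets $S$ that obtain $t$ when they report $t$ and the others report $t-1$. These committees are balanced.*

*Proof.* The case $k=2$ is immediate, so let $k=3$.

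(i) A nonconstant cyclic sequence of three wins and losses has exactly one win followed by a loss. So the rule is well defined. Unanimity and the last assertion hold because empty sets lose.

A deviation by a voter with peak $t$ shrinks $S_t$ and weakly enlarges the other parts. If the outcome was $t+1$, then $S_{t+1}$ still wins, so the outcome cannot become $t$. If it was $t+2$, then $S_{t+2}$ still wins and $S_t$ still loses, so it is unchanged.

(ii) Suppose that the outcome at $(S_0,S_1,S_2)$ is $t$. Moving $S_{t+2}$ to peak $t$ preserves it, so $S_{t+1}\notin W_{t+1}$. The voters in $S_{t+1}$ rank $t$ last, so no report of theirs can change this outcome. Moving them one at a time to peak $t-1$, starting from the original profile, shows that $S_t\in W_t$. $\square$

A **system** is a finite nonempty set of variables with finitely many constraints $(v_t)_{t\in\mathbb Z_k}$, where $k\in\{2,3\}$ and variables may repeat. A **solution** on $N$ assigns a committee $W_v$ to each variable so that every constraint is balanced.

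**Lemma 6.** *For every system there is a minimally rich domain with the following properties.*

*(i) Every strategy-proof rule $f$ yields a solution on its electorate in which each $W_v$ is one of the committees $W_\kappa(f)$.*

*(ii) Every solution yields a tops-only and strategy-proof rule $f$, invariant under each permutation that preserves all $W_v$. Moreover, suppose that $|S|\le|T|$ and that, for every $v$,*
$$S\in W_v\Rightarrow T\in W_v,\qquad N\setminus T\in W_v\Rightarrow N\setminus S\in W_v .$$
*Then $T$ wins every contest of $f$ that $S$ wins.*

*Proof. The domain.* Take one factor $\mathbb Z_k$ for each constraint of length $k$, and one factor $\mathbb Z_2$ for each variable. Give each factor its cyclic preferences, and let $Z$ be their product.

An *occurrence* $\ell=(j,t)$ is a position $t$ in a constraint $j$. Let $v$ be the variable in that position. Define $x^\ell,y^\ell\in Z$ by
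$$(x^\ell_j,x^\ell_v)=(t,1),\qquad (y^\ell_j,y^\ell_v)=(t-1,0),$$
with all other coordinates zero.

Add a *label* factor, whose values are the occurrences and a symbol $*$. On it, fix one preference $(\ell\ *\cdots)$ for each occurrence $\ell$, and one preference with peak $*$. The alternatives are
$$A=(Z\times\{*\})\ \cup\ \bigcup_\ell\{(x^\ell,\ell),(y^\ell,\ell)\}.$$

For each $a\in A$ and each ordering of the factors, the domain contains a lexicographic preference. It compares two alternatives at the first factor $j$ where they differ, using that factor's preference with peak $a_j$. Its peak is $a$, so the domain is minimally rich. Call the preference *$j$-first* if the ordering begins with $j$.

*Part (i).* Fix a cyclic factor $j$. Two $j$-first preferences whose peaks agree in factor $j$ rank the values of that factor identically. By strategy-proofness, switching between them leaves coordinate $j$ of the outcome unchanged. Reading coordinate $j$ at $j$-first profiles therefore defines a strategy-proof rule $f^j$ on the cyclic domain.

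For a variable $v$, let $W_v$ consist of the sets that obtain $1$ against $0$ under $f^v$. This is the committee of a contest $(Q,R,a)$. Indeed, take $v$-first preferences $Q$ and $R$ whose peaks have $v$-coordinates $1$ and $0$, and let $a$ be the $Q$-worst alternative with $v$-coordinate $1$.

Fix an occurrence $\ell=(j,t)$ of $v$, and write $x=(x^\ell,\ell)$ and $y=(y^\ell,\ell)$. Putting the label first gives preferences $Q^*=(x\,y\cdots)$ and $R^*=(y\,x\cdots)$. We use an argument of Sen (2001). Fix $S$. For every $R$ with peak $y$, Fact 1 gives $f_S(Q^*,R)\in\{x,y\}$.

Suppose that $f_S(Q^*,R^*)=x$. Then the second voter of $f_S$ cannot obtain $y$ against $Q^*$, so $f_S(Q^*,R)=x$ for all $R$ with peak $y$. By Fact 1, $f_S(Q,R)=x$ for all $Q$ with peak $x$ and $R$ with peak $y$. If instead $f_S(Q^*,R^*)=y$, the symmetric argument gives $y$ for all such $Q$ and $R$.

Now take $Q,R$ to be $j$-first, and then to be $v$-first. It follows that $S$ obtains $t$ against $t-1$ under $f^j$ exactly when $S\in W_v$. By Lemma 5(ii), every constraint is balanced.

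*Part (ii).* In each constraint factor, apply the rule of Lemma 5(i) to the coordinates of the peaks. In factor $v$, choose $1$ exactly when the voters whose peaks have $v$-coordinate $1$ form a set in $W_v$. Choose label $\ell$ if all peaks have label $\ell$, and $*$ otherwise.

The outcome lies in $A$. Indeed, suppose that all peaks have label $\ell$, an occurrence of $v$. If $S$ is the set of voters with peak $(x^\ell,\ell)$, the outcome is $(x^\ell,\ell)$ when $S\in W_v$, and $(y^\ell,\ell)$ otherwise.

Each factor's rule is unanimous and strategy-proof. A truthful report is thus weakly best in every coordinate, and hence lexicographically. The tops-only property and the symmetry assertion are immediate.

Finally, compare $f_S(Q,R)$ with $f_T(Q,R)$. In a cyclic factor where the two peaks differ, the outcome is one of their two coordinates. For a fixed $v$, the faction reporting $Q$ obtains its own coordinate either exactly when it lies in $W_v$, or exactly when its complement does not. So $T$ does at least as well as $S$ in that factor. The same holds for the label by Fact 1, since the label rule is anonymous and $|S|\le|T|$. Hence $f_T(Q,R)\succeq_Qf_S(Q,R)$. $\square$

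For $m\ge2$, let $G_m$ be the system with variables $v_1,\dots,v_{m-1},\bar v_2,\dots,\bar v_{m-1}$ and constraints
$$(v_k,\bar v_k),\ \ (v_1,v_{k-1},\bar v_k)\quad(2\le k\le m-1),\qquad\text{and}\qquad(v_1,v_{m-1}).$$
In a solution, write $W_k$ and $\overline W_k$ for the committees of $v_k$ and $\bar v_k$.

Let $S$ and $T$ be disjoint. By the first two constraints, $S\cup T\in W_k$ if $S\in W_1$ and $T\in W_{k-1}$. Likewise, $S\cup T\notin W_k$ if $S\notin W_1$ and $T\notin W_{k-1}$. Induction and the last constraint give three consequences, for $1\le k\le m-1$.

- **(G1)** Every partition of $N$ into $m$ parts has a part in $W_1$ and a part outside $W_1$.
- **(G2)** A union of $k$ disjoint sets outside $W_1$ is outside $W_k$.
- **(G3)** The complement of a union of $m-k$ disjoint sets outside $W_1$ is in $W_k$.

For (G3), suppose that the complement is outside $W_k$. Adding all but one of the $m-k$ sets to it gives a set outside $W_{m-1}$ whose complement is outside $W_1$. This violates the last constraint.

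**Lemma 7.** *Let $2\le e<c$ be integers. Join $G_{c+1}$ and $G_{c+e}$ by identifying their variables $v_1$, keeping all other variables distinct. The domain given by Lemma 6 has $\rho=\rho^{\rm top}=e/c$.*

*Proof.* Put $m=c+e$.

*Lower bound.* Take a strategy-proof presidential rule of size $n\ge(c+1)^2$, and the solution given by Lemma 6(i). Let $q^\pm$ be the quotas of $W_1$. By (G1), no partition into $c+1$ parts has all parts in $W_1$. Hence
$$n<q^++cq^-.\tag{5}$$

Suppose that $q^+\ge1$. By (G1), no partition into $m$ parts has all parts outside $W_1$. Hence
$$(q^+-1)+(m-1)(q^--1)<n.$$
Together with (5), this gives $(e-1)(q^--1)<c+1$. So $q^+\le q^-\le c+1$, and (5) gives $n<(c+1)^2$, a contradiction.

Thus $q^+=0$. By (5), every set of $s=\lfloor n/c\rfloor$ assembly members is outside $W_1$. Consider the committee $W_c$ of $G_m$. By (G2), any $cs$ members lose without the president. By (G3), any $n-es$ members win with him. His power is therefore at least
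$$\frac{cs+1-(n-es)}{n+1},$$
which tends to $e/c$.

*Upper bound.* Choose an irrational $\alpha\in(n/c,\,n/c+1)$. For each $h\in\{c+1,m\}$, we solve $G_h$ by weighted voting. Each member has weight $1$ and the president has weight $h\alpha-n$, so the total is $h\alpha$. Let $W_k$ consist of the sets of weight greater than $k\alpha$, and $\overline W_k$ of those of weight greater than $(h-k)\alpha$.

No set has weight equal to a threshold, because either that set or its complement has integer weight. The thresholds in each constraint sum to the total weight. Hence every constraint is balanced.

For both values of $h$, the president's weight exceeds $\alpha$. In both solutions, $W_1$ therefore consists of the sets containing the president or more than $\alpha$ members. So we have a solution of the joined system.

Lemma 6(ii) gives a tops-only, strategy-proof presidential rule. Both weights of the president are at most $z=\lceil en/c\rceil+m$. Whenever $s+z\le n$, the lemma applies to $S=\{0\}\cup[s]$ and $T=[s+z]$. Hence $q^--q^+\le z$ in every contest, and the president's power is at most $z/(n+1)$, which tends to $e/c$. Statement (i) of Theorem 2 completes the proof. $\square$

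Every rational number in $(0,1)$ can be written as $e/c$ with $2\le e<c$. Both indices are $0$ on the domain of all preferences over two alternatives, by majority rule. Both are $1$ on the domain of all preferences over three alternatives, by the Gibbard–Satterthwaite Theorem. This proves Theorem 2. $\blacksquare$

## C Proof of Corollary 1

The statements are incompatible, since each voter of an anonymous $n$-voter rule has power $1/n$.

Suppose that (i) fails. By Theorem 2(ii), there is $\varepsilon>0$ such that every strategy-proof rule has a voter of power at least $\varepsilon$. It remains to bound the size of a smallest winning coalition.

Suppose that there is no such bound. With $K_t$ as in Step 2, choose a strategy-proof rule $f_t$ under which no coalition of at most $K_t$ voters wins a contest. Choose $J_t$ by Lemma 2. For every $n$ coprime to some $L$, Lemma 3 gives a strategy-proof presidential rule of size $n$ whose president alone wins no contest.

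Fix the president's report. The resulting SCF on the assembly is anonymous and strategy-proof. It chooses $r_1(R)$ when all members report $R$, so it is unanimous by Fact 1. Thus (i) holds, a contradiction. $\blacksquare$

## D Proof of Theorem 3

Necessity in the first assertion is immediate. Suppose that all three-voter strategy-proof rules are tops-only. Take a strategy-proof rule $f$, a voter $i$, and preferences $Q,Q'$ with the same peak. Fixing voter $i$'s report gives two strategy-proof SCFs, $f(Q,\cdot)$ and $f(Q',\cdot)$.

At a profile where the other voters report only $R$ and $R'$, their values are those of a three-voter merger of $f$ at $(Q,R,R')$ and $(Q',R,R')$. These values are equal. By Theorem 1, $f(Q,\cdot)=f(Q',\cdot)$. Hence $f$ is tops-only.

For the second assertion, let $A=\{a,b,c,x,y,u,w\}$. Table 2 defines a minimally rich domain with fourteen preferences. Each bracketed pair may appear in either order.

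| Peak | Preferences |
|---|---|
| $a$ | $a\ \ x\ \ y\ \ [b\ c]\ \ u\ \ w$ |
| $b$ | $b\ \ u\ \ c\ \ a\ \ [y\ w]\ \ x$ |
| $c$ | $c\ \ w\ \ b\ \ a\ \ [x\ u]\ \ y$ |
| $x$ | $x\ \ a\ \ [c\ u]\ \ b\ \ y\ \ w$ |
| $y$ | $y\ \ a\ \ [b\ w]\ \ c\ \ x\ \ u$ |
| $u$ | $u\ \ b\ \ [c\ x]\ \ a\ \ y\ \ w$ |
| $w$ | $w\ \ c\ \ [b\ y]\ \ a\ \ x\ \ u$ |

*Table 2: A domain on which two voters do not detect non-peak information*

**Claim 1.** *Some three-voter strategy-proof rule on this domain is not tops-only.*

Within $\{a,b,c\}$, every preference ranks $a$ first or last. Each three-voter profile $P$ therefore has a Condorcet winner $h(P)$ within this set. The SCF $h$ is strategy-proof, since a voter who prefers another alternative to $h(P)$ cannot make it defeat $h(P)$.

Let $f(P)$ be the majority peak if all three peaks lie in $\{x,u\}$, or all lie in $\{y,w\}$. Otherwise let $f(P)=h(P)$. This is a rule. A voter faces $h$ unless the other two peaks lie together in one of these pairs. For the pair $\{x,u\}$, there are three cases.

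- The other peaks are $x,x$. Reports with peak $x$ or $u$ yield $x$, and all others yield $a$. Exactly the former rank $x$ above $a$.
- The other peaks are $u,u$. Reports with peak $x$ or $u$ yield $u$, and all others yield $b$. Exactly the former rank $u$ above $b$.
- The other peaks are $x,u$. The attainable outcomes are $a,b,c,x,u$, and a voter with one of these peaks obtains it. Peaks $y$ and $w$ yield $a$ and $c$ respectively, which are ranked second.

The same checks hold for $\{y,w\}$, with $(b,x,u)$ and $(c,y,w)$ exchanged. So $f$ is strategy-proof. When the peaks are $a,b,c$, the outcome is the first voter's preferred element of $\{b,c\}$. Hence $f$ is not tops-only.

**Claim 2.** *Every two-voter strategy-proof rule $f$ on this domain is tops-only.*

It suffices to consider voter 1. Let $Q,Q'$ be the two preferences with peak $z$, and suppose that $s=f(Q,R)\ne f(Q',R)=t$. By strategy-proofness, $\{s,t\}$ is the bracketed pair, with $s\succ_Qt$. Exchanging names if necessary, assume $s\succ_Rt$.

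Then voter 2 cannot obtain $s$ against $Q'$. For every $R^*$ with peak $s$, Fact 1 gives $f(Q,R^*)=s$. Since $f(Q',R^*)$ differs from $s$, it is the other bracketed alternative:
$$f(Q',R^*)=t.\tag{6}$$
Voter 2 can obtain $z$ against $Q'$ by unanimity. So $t\succ_{R^*}z$ for every $R^*$ with peak $s$.

If $z\neq a$, then $\{z,s,t\}$ is $\{c,x,u\}$ or $\{b,y,w\}$. The bracketed pair at peak $s$ is then $\{z,t\}$, so some $R^*$ ranks $z$ above $t$. This is a contradiction. Thus voter 1's bracket never matters at peaks other than $a$.

Let $z=a$, $s=b$ and $t=c$. Fix $R^*=(b\,u\,c\cdots)$. By (6), voter 1 can obtain $c$ against $R^*$, but neither $a$ nor $x$. Hence $f\big((x\,a\,c\,u\cdots),R^*\big)=c$. By the previous paragraph, also $f(X,R^*)=c$ for $X=(x\,a\,u\,c\cdots)$.

So voter 2 can obtain $c$ against $X$, but neither $b$ nor $u$. Hence $f(X,U)=c$ for $U=(u\,b\,c\,x\cdots)$. At $(X,U)$, voter 1 prefers $u$ to $c$ and obtains it by reporting $U$, a contradiction. The case $s=c$, $t=b$ is identical, with $(b,x,u)$ and $(c,y,w)$ exchanged. $\blacksquare$

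## E Proof of Proposition 1

(i) Let $E$ be the set of $n\ge1$ for which an anonymous strategy-proof rule exists. It is infinite by Theorem 2. It is closed under divisors, by merging voters into equal blocks. The argument of Step 3, with one quota per contest and no president, shows that $E$ is definable. Hence $E$ is eventually periodic, say with period $L$. Put
$$E_\infty=\{n\ge1:n+tL\in E\text{ for all large }t\}.$$
This set is nonempty and differs from $E$ in finitely many elements.

Suppose that $n\in E_\infty$, that $k\ge1$, and that $\gcd(k,L)$ divides $n$. Then $k$ divides $n+tL$ for arbitrarily large $t$, so $k\in E$. The same applies to $k+L,k+2L,\dots$, so $k\in E_\infty$. In particular, $E_\infty\subseteq E$, the set $E_\infty$ is closed under divisors, and $n\in E_\infty$ if and only if $\gcd(n,L)\in E_\infty$.

Let $B$ consist of the divisors of $L$ outside $E_\infty$. Then $1\notin B$, and $E_\infty$ is exactly the set of positive integers divisible by no member of $B$.

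(ii) We show that $G_m$ has a solution on $[n]$ invariant under all permutations if and only if $m$ does not divide $n$. If $m$ divides $n$, a partition into $m$ equal parts contradicts (G1).

Otherwise, neither $n/m$ nor $n-n/m$ is an integer. Choose an irrational $\alpha>0$ so close to $n/m$ that
$$\lfloor\alpha\rfloor=\lfloor n/m\rfloor,\qquad\lfloor(m-1)\alpha\rfloor=\lfloor n-n/m\rfloor .$$
Set $W_k=\{S:|S|>k\alpha\}$ and $\overline W_k=\{S:|S|>n-k\alpha\}$. These are committees. In every constraint but the last, the thresholds are non-integers summing to $n$. In the last, they may be replaced by $n/m$ and $n-n/m$ without changing the committees. So all constraints are balanced.

Now apply Lemma 6 to the disjoint union of the systems $G_m$, $m\in B$. If $B$ is empty, use one variable and no constraints. $\blacksquare$
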